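# A Short Convergence Analysis for Optimization by Space Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence and worst-case complexity of the trust-region space transformation framework of Gratton, Vicente, and Zhang. The hypotheses are theirs: an objective bounded from below, Lipschitz gradients for the objective and the models, decrease and angle conditions on the steps, and boundedness, non-degeneracy, and consistency conditions on the transformations. We recover lim inf-type convergence of the gradients, and lim-type convergence when the acceptance threshold is positive or the objective is convex and level-bounded. We also recover the $\mathcal O(\epsilon^{-2})$, $\mathcal O(\epsilon^{-1})$, and $\mathcal O(\log\epsilon^{-1})$ iteration bounds for nonconvex, convex level-bounded, and strongly convex objectives, with constants no worse than the original ones.

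The proof consists of three elementary estimates. One orthogonal projection replaces the trigonometric analysis of the reduction ratio. One integral yields all the complexity bounds. One monotone sequence turns lim inf into lim, in place of the classical argument of Thomas.

**Keywords:** Space transformation, trust-region methods, global convergence, worst-case complexity

## 1 Introduction

Let $f$ be a smooth function, convex or not, and consider the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Gratton, Vicente, and Zhang [11] studied a trust-region method for (1.1) whose subproblems are posed in auxiliary spaces. A matrix $R_k$ carries the gradient to the auxiliary space, and a matrix $T_k$ brings the step back. Since $T_k$ may differ from $R_k^{\mathsf T}$, the method includes Restricted Additive Schwarz decompositions as well as trust-region methods with inaccurate gradients. For the same reason, the model need not agree with $f$ to first order, and the reduction ratio need not approach $1$ as the radius shrinks.

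The main result of [11] is the convergence and complexity theory of this method, stated there in four parts as Theorems 3.1–3.4. Our purpose is to prove it more simply.

### 1.1 Earlier analyses

The proof in [11] is the only one we know in this generality. It extends Carter's treatment of inaccurate gradients [2], where an angle condition on the step already appears, and it has three stages.

The first stage shows that iterations with a small radius succeed. It derives a lower bound for the reduction ratio from a triangle inequality among three angles, and then controls a product of tangents. The second stage counts the successful iterations, by a separate argument for each class of objectives, and then converts this count into a total. The third stage passes from lim inf to lim by the argument of Thomas [16], which sums step lengths between a large gradient and the next small one; see also [5, Theorem 6.4.6].

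The last two stages are standard for exact gradients too; see [4], and [10] for convex problems. They remain in use in recent work. Diouane, Habiboullah, Khouna, and Orban [9] and Sirotenko [15], working under other smoothness assumptions, count successful iterations first and convert afterwards. Rieussec and Bastin [14, Theorem 2.4] refer to the classical argument for the passage to lim. The concise analysis of Curtis, Lubberts, and Robinson [6] avoids that passage, but it needs exact gradients and a radius proportional to the gradient norm, so it does not cover the method considered here.

### 1.2 The ideas and their sources

We replace each stage by a single estimate.

1. An unsuccessful iteration gives an upper bound on the rate of decrease of $f$ along the step. Projecting the model gradient onto the step compares this bound with the consistency assumption (Lemma 3.1).
2. If the gradient norm is at least $G(f-f_{\inf})$ for a positive nondecreasing function $G$, then the number of iterations is bounded by a multiple of $\int G^{-2}$ plus a logarithm (Lemma 3.2). The three classes of objectives correspond to three choices of $G$.
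3. The squared gradient norm cannot fall by more than a fixed multiple of the predicted reduction (Lemma 3.3). With a positive acceptance threshold, $\|\nabla f(x_k)\|^2-cf(x_k)$ is therefore monotone for a suitable constant $c$.

Several ingredients are borrowed. The induction that bounds the radius from below is classical [4, 5], and so is counting iterations by the logarithm of a step-size parameter [3, Theorem 2.1]. Charging each iteration to either the objective or the radius is the principle of the Lyapunov analyses surveyed in [8]. Deriving rates from a lower bound on the gradient in terms of the objective gap is familiar from Łojasiewicz-type and gradient-domination arguments [1, 7]. The third estimate is related to the proof of [13, Theorem 4.6], which bounds a squared gradient norm by the remaining decrease of $f$ by following the iterates until they leave a ball. We have not seen the one-step monotone form elsewhere.

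### 1.3 Organization of the paper and main results

Section 2 recalls the algorithm. Subsection 3.1 lists the assumptions, and Subsection 3.2 proves the three estimates. Subsection 3.3 establishes global convergence (Theorem 3.1), and Subsection 3.4 the complexity bounds (Theorems 3.2–3.4). The assumptions and these four theorems are numbered as in [11]. Subsection 3.5, which the main result does not need, applies the same idea to simple decrease with a safeguarded radius. Section 4 compares the two proofs. No result of [11] is used.

**Notation.** Norms are Euclidean norms and the induced matrix norms. We write $f_{\inf}=\inf f$ and, for the algorithm below,

$$g_k=\nabla f(x_k),\qquad r_k=R_kg_k,\qquad F_k=f(x_k)-f_{\inf},\qquad P_k=h_k(0)-h_k(d_k).$$

## 2 The trust-region space transformation framework

The following method is [11, Algorithm 3.1].

**Algorithm 2.1.** Fix $x_0\in\mathbb R^n$, $\Delta_0>0$, $\eta_1>0$, $\eta_0\in[0,\eta_1]$, and $0<\gamma_0\le\gamma_1<1\le\gamma_2$. Iteration $k\ge 0$ proceeds as follows.

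1. Select a matrix $R_k\in\mathbb R^{N_k\times n}$ and a model $h_k:\mathbb R^{N_k}\to\mathbb R$ with $\nabla h_k(0)=R_kg_k$.
2. Compute an approximate minimizer $d_k$ of $h_k$ in the ball $\|d\|\le\Delta_k$.
3. Select a matrix $T_k\in\mathbb R^{n\times N_k}$ and form the trial step $T_kd_k$.
4. With $\rho_k=[f(x_k)-f(x_k+T_kd_k)]/P_k$, set

$$x_{k+1}=\begin{cases}x_k&\text{if }\rho_k\le\eta_0,\\ x_k+T_kd_k&\text{if }\rho_k>\eta_0,\end{cases}\qquad \Delta_{k+1}\in\begin{cases}[\gamma_0\Delta_k,\gamma_1\Delta_k]&\text{if }\rho_k\le\eta_1,\\ [\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k>\eta_1.\end{cases}$$

We call iteration $k$ *successful* if $\rho_k>\eta_1$ and *unsuccessful* otherwise. An unsuccessful iteration may still move the iterate. The method stops if it meets a stationary point, so we suppose, as in [11], that $g_k\ne0$ for every $k$.

## 3 Analysis of the framework

### 3.1 Assumptions and their consequences

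The conditions below are required for every $k\ge0$, with constants independent of $k$.

**Assumption 3.1** (Objective). $f_{\inf}>-\infty$, and $f$ has an $L_f$-Lipschitz gradient, where $L_f>0$.

**Assumption 3.2** (Models). $h_k$ has an $L_h$-Lipschitz gradient, where $L_h>0$.

**Assumption 3.3** (Decrease). $P_k\ge\frac\alpha2\|r_k\|\min\{\Delta_k,\|r_k\|/L_h\}$, where $0<\alpha\le1$.

**Assumption 3.4** (Angle). The angle $\phi_k$ between $-d_k$ and $r_k$ satisfies $\sin\phi_k\le\beta(\Delta_k/\|r_k\|)^p$, where $\beta\ge0$ and $p>0$.

**Assumption 3.5** (Boundedness). $\|T_k\|\le\tau$, where $\tau>0$.

**Assumption 3.6** (Non-degeneracy). $\|r_k\|\ge\kappa\|g_k\|$, where $\kappa>0$.

**Assumption 3.7** (Consistency). $g_k^{\mathsf T}T_kr_k\ge\lambda\|r_k\|^2$, where $\lambda>\eta_1$.

Assumptions 3.3 and 3.6 give

$$P_k\ \ge\ \frac{\alpha\kappa}{2}\|g_k\|\min\Big\{\Delta_k,\frac{\kappa\|g_k\|}{L_h}\Big\}\ >\ 0. \tag{3.1}$$

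Thus $d_k\neq0$ and $\rho_k$ is defined. The difference $F_k-F_{k+1}$ equals $\rho_kP_k$ if $\rho_k>\eta_0$ and is zero otherwise, so $\{F_k\}$ is nonincreasing and convergent.

For a function with an $L$-Lipschitz gradient, the first-order Taylor remainder along a step $s$ is at most $L\|s\|^2/2$ in absolute value. In particular, $f_{\inf}\le f(x_k-g_k/L_f)\le f(x_k)-\|g_k\|^2/(2L_f)$, and hence

$$0<\|g_k\|^2\le 2L_fF_k. \tag{3.2}$$

If $f$ is convex and level-bounded, let $D$ be the diameter of $\{y:f(y)\le f(x_0)\}$. Every $y$ in this set satisfies $f(x_k)-f(y)\le g_k^{\mathsf T}(x_k-y)\le D\|g_k\|$, so

$$F_k\le D\|g_k\|. \tag{3.3}$$

We now fix the constants. Let

$$\vartheta=\min\left\{\frac{\alpha}{L_h},\ \ \frac{\lambda-\eta_1}{\eta_1L_h+\tau^2L_f},\ \ \Big[\frac{\kappa(\lambda-\eta_1)}{2\tau\beta}\Big]^{1/p}\right\},$$

where the last entry is $+\infty$ if $\beta=0$. Let $\mu$ be **any** number such that

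$$0<\mu\le\min\{\Delta_0/\|g_0\|,\ \gamma_0\kappa\vartheta\}. \tag{3.4}$$

Note that $\mu\le\kappa/L_h$. Finally, put

$$C=\frac{2\log(\gamma_1/\gamma_2)}{\alpha\kappa\mu\eta_1\log\gamma_1},\qquad \Lambda(s)=\frac{\log(\gamma_1\mu s/\Delta_0)}{\log\gamma_1}\quad(s>0). \tag{3.5}$$

Since $\gamma_1<1\le\gamma_2$, the constant $C$ is positive and the function $\Lambda$ is decreasing.

**Remark 3.1.** The value used in [11, (3.30)] is

$$\mu=\min\left\{\frac{\Delta_0}{\|g_0\|},\ \ \gamma_0\kappa\Big[\frac{\kappa(\lambda-\eta_1)}{\sqrt5\,\tau\beta}\Big]^{1/p},\ \ \gamma_0\kappa\,\frac{\alpha(\lambda-\eta_1)}{2(\lambda L_h+\tau^2L_f)}\right\}.$$

It satisfies (3.4). Indeed, $\sqrt5>2$, and the last fraction is smaller than each of the first two entries of $\vartheta$, because $\alpha\le1$ and $0<\eta_1<\lambda$. All our bounds therefore hold with this value of $\mu$.

### 3.2 Three key estimates

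The first estimate is the only place where the angle and consistency assumptions are used.

**Lemma 3.1** (Unsuccessful iterations have a large radius). *Under Assumptions 3.1–3.7, if $\rho_k\le\eta_1$, then $\Delta_k\ge\vartheta\|r_k\|$.*

**Proof.** We drop the index $k$. We may assume $\Delta\le\alpha\|r\|/L_h$, since otherwise the conclusion holds. Taylor expansion gives

$$P\le-r^{\mathsf T}d+\frac{L_h}2\|d\|^2,\qquad f(x)-f(x+Td)\ge-g^{\mathsf T}Td-\frac{\tau^2L_f}{2}\|d\|^2. \tag{3.6}$$

Put $u=-d/\|d\|$ and $L=\eta_1L_h+\tau^2L_f$. Inserting (3.6) into $f(x)-f(x+Td)\le\eta_1P$ and dividing by $\|d\|$, we obtain

$$g^{\mathsf T}Tu\ \le\ \eta_1r^{\mathsf T}u+\frac L2\|d\|\ \le\ \eta_1\|r\|+\frac L2\Delta. \tag{3.7}$$

Assumption 3.3 gives $P\ge\alpha\|r\|\Delta/2\ge L_h\Delta^2/2$, so (3.6) forces $r^{\mathsf T}u\ge0$. Projecting onto $u$, we can therefore write

$$r/\|r\|=(\cos\phi)\,u+z,\qquad 0\le\cos\phi\le1,\qquad\|z\|=\sin\phi.$$

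By Assumption 3.7 and (3.7), whose right-hand side is positive,

$$\lambda\|r\|\ \le\ (\cos\phi)\,g^{\mathsf T}Tu+g^{\mathsf T}Tz\ \le\ \eta_1\|r\|+\frac L2\Delta+\tau\|g\|\sin\phi.$$

Dividing by $\|r\|$ and using Assumptions 3.4 and 3.6, we find

$$\lambda-\eta_1\ \le\ \frac L2\,\frac{\Delta}{\|r\|}+\frac{\tau\beta}{\kappa}\Big(\frac{\Delta}{\|r\|}\Big)^p.$$

One of the two terms on the right is at least $(\lambda-\eta_1)/2$. In either case, $\Delta/\|r\|\ge\vartheta$. □

The second estimate counts all iterations at once.

**Lemma 3.2** (Integral bound on the number of iterations). *Let Assumptions 3.1–3.7 hold, let $G:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $K\ge1$ be an integer. If $\|g_k\|\ge G(F_k)$ for $0\le k<K$, then*

$$K\ \le\ C\int_{F_{K-1}}^{F_0}\frac{\mathrm dt}{G(t)^2}+\Lambda\big(G(F_{K-1})\big). \tag{3.8}$$

**Proof.** The numbers $G_k=G(F_k)$ are nonincreasing, and $\Delta_0\ge\mu\|g_0\|\ge\mu G_0$. A successful iteration has $\Delta_{k+1}\ge\Delta_k$. By Lemma 3.1, an unsuccessful one has $\Delta_{k+1}\ge\gamma_0\vartheta\|r_k\|\ge\mu\|g_k\|$. Induction gives

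$$\Delta_k\ge\mu G_k\qquad(0\le k<K).$$

For these $k$, inequality (3.1) and $\mu\le\kappa/L_h$ yield $P_k\ge\alpha\kappa\mu G_k^2/2$. We claim that

$$1\ \le\ C\,\frac{F_k-F_{k+1}}{G_k^2}+\frac{\log(\Delta_{k+1}/\Delta_k)}{\log\gamma_1}\qquad(0\le k<K). \tag{3.9}$$

If the iteration is unsuccessful, the first term is nonnegative and the second is at least $1$. If it is successful, the first term is at least $C\eta_1\alpha\kappa\mu/2=1-\log\gamma_2/\log\gamma_1$, and the second is at least $\log\gamma_2/\log\gamma_1$. This proves (3.9).

As $G$ is nondecreasing, $(F_k-F_{k+1})/G_k^2\le\int_{F_{k+1}}^{F_k}G(t)^{-2}\,\mathrm dt$. Summing (3.9) over $0\le k<K-1$ therefore gives

$$K-1\ \le\ C\int_{F_{K-1}}^{F_0}\frac{\mathrm dt}{G(t)^2}+\frac{\log(\Delta_{K-1}/\Delta_0)}{\log\gamma_1}.$$

The last term is at most $\Lambda(G_{K-1})-1$, because $\Delta_{K-1}\ge\mu G_{K-1}$. □

The third estimate does not depend on how the radius is updated.

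**Lemma 3.3** (The predicted reduction bounds the fall of the gradient). *Under Assumptions 3.1, 3.3, 3.5, and 3.6, there is a constant $B>0$ such that*

$$\|g_k\|^2-\|g_{k+1}\|^2\le BP_k\qquad\text{for all }k\ge0.$$

**Proof.** Let $M=\max\{\tau L_f,L_h/\kappa\}$. Since $\|x_{k+1}-x_k\|\le\tau\Delta_k$,

$$\|g_k\|-\|g_{k+1}\|\ \le\ \min\{\tau L_f\Delta_k,\|g_k\|\}\ \le\ M\min\{\Delta_k,\kappa\|g_k\|/L_h\}.$$

Multiply by $2\|g_k\|$, and apply $a^2-b^2\le2a(a-b)$ on the left and (3.1) on the right. The claim follows with $B=4M/(\alpha\kappa)$. □

### 3.3 Global convergence

**Theorem 3.1.** *Under Assumptions 3.1–3.7, Algorithm 2.1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$. In addition:*

1. *if $\eta_0>0$, then $\|g_k\|\to0$;*
2. *if $f$ is convex and level-bounded, then $f(x_k)\to f_{\inf}$ and $\|g_k\|\to0$.*

**Proof.** No $g_k$ vanishes, so a positive lower limit would give $\epsilon:=\inf_k\|g_k\|>0$. Lemma 3.2 with $G\equiv\epsilon$ would then give $K\le CF_0\epsilon^{-2}+\Lambda(\epsilon)$ for every $K$, which is impossible.

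Let $\eta_0>0$. For every $k$,

$$\|g_k\|^2-\|g_{k+1}\|^2\le\frac B{\eta_0}(F_k-F_{k+1}).$$

Indeed, this follows from Lemma 3.3 if $\rho_k>\eta_0$, and both sides vanish otherwise. Thus $\|g_k\|^2-(B/\eta_0)F_k$ is nondecreasing. Since $F_k$ converges, $\|g_k\|^2$ has a limit in $[0,\infty]$. This limit equals the lower limit, which is $0$.

If $f$ is convex and level-bounded, then (3.3) gives $\lim F_k\le D\liminf\|g_k\|=0$, and (3.2) gives $\|g_k\|\to0$. □

### 3.4 Worst-case complexity

Let $k_\epsilon^g$, $k_\epsilon^f$, and $k_\epsilon^x$ be the first indices at which $\|g_k\|\le\epsilon$, $F_k\le\epsilon$, and $\|x_k-x_*\|\le\epsilon$, respectively. The last one is used only when $f$ is strongly convex, with minimizer $x_*$. As in [11], $\epsilon$ is positive and smaller than the initial value of the quantity concerned, so each index is at least $1$. In the proofs below, the index to which Lemma 3.2 is applied is finite by Theorem 3.1. Throughout, $C$ and $\Lambda$ are given by (3.5).

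#### 3.4.1 Nonconvex case

**Theorem 3.2.** *Under Assumptions 3.1–3.7,*

$$k_\epsilon^g\le CF_0\,\epsilon^{-2}+\Lambda(\epsilon).$$

**Proof.** Apply Lemma 3.2 with $K=k_\epsilon^g$ and $G\equiv\epsilon$. □

#### 3.4.2 Convex case

**Theorem 3.3.** *Under Assumptions 3.1–3.7, if $f$ is convex and level-bounded, then*

$$k_\epsilon^g\le2CD\,\epsilon^{-1}+\Lambda(\epsilon),\qquad k_\epsilon^f\le2CD^2\epsilon^{-1}+\Lambda(\epsilon/D).$$

**Proof.** By (3.3), Lemma 3.2 applies with $K=k_\epsilon^g$ and $G(t)=\max\{\epsilon,t/D\}$. The first bound follows from $G\ge\epsilon$ and

$$\int_0^\infty\frac{\mathrm dt}{G(t)^2}=\int_0^{D\epsilon}\frac{\mathrm dt}{\epsilon^2}+\int_{D\epsilon}^\infty\frac{D^2}{t^2}\,\mathrm dt=\frac{2D}{\epsilon}.$$

For the second, (3.3) shows that $\epsilon<F_0$ implies $\epsilon/D<\|g_0\|$ and $k_\epsilon^f\le k_{\epsilon/D}^g$. □

The two pieces of the integral play the roles of the two phases in the usual argument for making the gradient of a convex function small [12].

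#### 3.4.3 Strongly convex case

Suppose that $f$ is $\varsigma$-strongly convex with $\varsigma>0$, so that $f(y)\ge f(x)+\nabla f(x)^{\mathsf T}(y-x)+\varsigma\|y-x\|^2/2$ for all $x,y$. Taking $(x,y)=(x_*,x_k)$ gives the first inequality below. Taking $x=x_k$ and minimizing both sides over $y$ gives the second:

$$\frac\varsigma2\|x_k-x_*\|^2\le F_k\le\frac{\|g_k\|^2}{2\varsigma}. \tag{3.10}$$

**Theorem 3.4.** *Under Assumptions 3.1–3.7, if $f$ is $\varsigma$-strongly convex, then*

$$\begin{aligned}
k_\epsilon^f&\le\frac{C}{2\varsigma}\log\frac{F_0}{\epsilon}+\Lambda\big(\sqrt{2\varsigma\epsilon}\big),\\
k_\epsilon^g&\le\frac{C}{\varsigma}\log\frac{\sqrt{2L_fF_0}}{\epsilon}+\Lambda\big(\epsilon\sqrt{\varsigma/L_f}\big),\\
k_\epsilon^x&\le\frac{C}{\varsigma}\log\frac{\sqrt{2F_0/\varsigma}}{\epsilon}+\Lambda(\varsigma\epsilon).
\end{aligned}$$

**Proof.** By (3.10), Lemma 3.2 applies with $K=k_\epsilon^f$ and $G(t)=\sqrt{2\varsigma t}$. Since $F_{K-1}>\epsilon$, this gives the first bound. By (3.2) and (3.10),

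$$k_\epsilon^g\le k^f_{\epsilon^2/(2L_f)},\qquad k_\epsilon^x\le k^f_{\varsigma\epsilon^2/2}.$$

The same inequalities at $k=0$ show that the two tolerances on the right are below $F_0$. Substituting them into the first bound gives the other two. □

With the value of $\mu$ in Remark 3.1, Theorems 3.2 and 3.3 are exactly the bounds (3.44), (3.48), and (3.49) of [11]. The bounds in Theorem 3.4 are smaller than (3.54)–(3.56) of [11] by the additive constant $\log(\gamma_1/\gamma_2)/\log\gamma_1\ge1$.

### 3.5 A comment on lim-type convergence under simple decrease

When $\eta_0=0$ and $f$ is nonconvex, $\|g_k\|$ need not tend to zero [17]. Theorem 3.7 of [11] restores convergence by a safeguard on the radius. The applications in [11] quote this result together with the main one, so we show that it also follows from a monotone sequence.

**Theorem 3.5.** *Let Assumptions 3.1–3.7 hold, with $\eta_0=0$ allowed. Suppose that, for some $\bar\mu\in[0,\infty)$, Algorithm 2.1 increases the radius only at iterations with $\Delta_k\le\bar\mu\|r_k\|$. Then $\|g_k\|\to0$.*

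**Proof.** Let $E=2\gamma_2^2\bar\mu\max\{1,\bar\mu L_h\}/(\alpha\eta_1)$. If $\Delta_{k+1}>\Delta_k$, then the iteration is successful and $\Delta_k\le\bar\mu\|r_k\|$. Assumption 3.3 then gives

$$\Delta_{k+1}^2\le\gamma_2^2\Delta_k^2\le\gamma_2^2\,\bar\mu\|r_k\|\max\{1,\bar\mu L_h\}\min\{\Delta_k,\|r_k\|/L_h\}\le E(F_k-F_{k+1}).$$

Hence $V_k=\Delta_k^2+EF_k$ is nonincreasing, and it converges.

Put $c=(1-\gamma_1^2)\kappa^2\vartheta^2>0$. At an unsuccessful iteration, Lemma 3.1 gives

$$V_k-V_{k+1}\ge(1-\gamma_1^2)\Delta_k^2\ge c\|g_k\|^2.$$

At a successful one, Lemma 3.3 gives $\|g_k\|^2-\|g_{k+1}\|^2\le(B/\eta_1)(F_k-F_{k+1})$. It follows that $\|g_k\|^2-(B/\eta_1)F_k-V_k/c$ is nondecreasing. Thus $\|g_k\|$ has a limit in $[0,\infty]$, which is $0$ by Theorem 3.1. □

## 4 Discussions and conclusions

We have proved Theorems 3.1–3.4 of [11] under the original assumptions, with the original constants or better ones. Table 1 records what each lemma replaces.

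| Task | Proof in [11] | Present proof |
|---|---|---|
| A small radius implies success | Lemma 3.1, Appendix A, and Proposition 3.2: three angles, a ratio estimate, and tangent bounds | Lemma 3.1: one projection |
| Counting iterations | Proposition 3.3, Lemmas 3.2, 3.3, and D.1, and three separate counts of successful iterations | Lemma 3.2: one summed inequality and three choices of $G$ |
| From lim inf to lim | The Thomas argument, sketched for Theorem 3.1 and carried out for Theorem 3.7 | Lemma 3.3: one monotone sequence |

Table 1: The two proofs compared.

Each of our lemmas rests on an inequality about a single iteration, and the proof never enumerates successful iterations or tracks excursions of the gradient. The second and third simplifications apply equally to classical trust-region methods, where $R_k=T_k=I$.

The results of [11] on space decomposition (Theorem 5.1) and inaccurate gradients (Theorems 6.1–6.3) are obtained there by verifying Assumptions 3.1–3.7, so they can rest on the present proof. We have not treated the coarse space variant, the other radius rules, or the alternative assumptions that [11] also considers.
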